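# Minimax rates for surface and curvature integrals on regression and density level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax rates are obtained for integrals over the boundary of a compact level set in $\mathbb R^d$, $d\ge2$. The level is known and regular, and the regression function and the density are $\beta$-Hölder with $\beta\ge2$. We find the rate, up to constants, for the area and for the integral of every smooth symmetric function of the principal curvatures, apart from the topological Gauss–Bonnet integral. For $\beta=2$, the only curvature integrals that can be estimated uniformly consistently are the linear combinations of Minkowski functionals. When the conditional variance is also $\beta$-Hölder and bounded below, we find the minimax exponent for the integral that gives the limiting error of the kernel level set estimator.

## 1 Introduction

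Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ with regression function $r(x)=\mathbb E[Y|X=x]$. The level set $\mathcal L(t)=\{r\ge t\}$ collects the covariate values whose mean response exceeds a threshold. Level sets of a density play a similar role in clustering. Many questions about such a set concern an integral over its boundary $\Sigma$. The area of $\Sigma$ and the other Minkowski functionals are standard shape descriptors, for instance in cosmology (Schmalzing and Górski, 1998), and the Willmore energy measures bending. Surface integrals also govern the accuracy of set estimators. Following Cadre (2006) for densities, Dau, Laloë and Servien (2020) proved that an undersmoothed kernel plug-in estimator $\mathcal L_n(t)$ satisfies

$$\sqrt{nh^d}\,\lambda\big(\mathcal L_n(t)\Delta\mathcal L(t)\big)\xrightarrow{\mathbb P}\Big(\frac2\pi\int K^2\Big)^{1/2}\mathsf I,\qquad \mathsf I=\int_\Sigma\frac{\sqrt{q/f}}{\|\nabla r\|}\,d\mathcal H .\tag{1}$$

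Here $f$ is the density of $X$, $q$ the conditional variance, $\lambda$ the Lebesgue measure and $\mathcal H$ the $(d-1)$-dimensional Hausdorff measure. They left open the estimation of $\mathsf I$.

For densities with $\beta$ derivatives and a known integrand, Qiao (2021) showed that the plug-in surface integral has error $O_{\mathbb P}\big(h^\beta+(nh)^{-1/2}+(nh^{d+2})^{-1}\big)$. He also studied plug-in curvature integrals, and he asked for the minimax rates. Chen and Gao (2026) proved the lower bound $n^{-\beta/(2\beta+1)}$ for a known integrand, which matches Qiao's bound when $\beta\ge d+1$. This leaves out twice differentiable functions, the setting of (1), in every dimension $d\ge2$. We know of no minimax rate for curvature integrals of level sets or for $\mathsf I$. Boundary length and area have been studied in models with a jump across the boundary (Kim and Korostelev, 2000; Cuevas et al., 2007; Arias-Castro and Rodríguez-Casal, 2017).

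We treat all $d\ge2$ and $\beta\ge2$, for a known regular level and with $r$ and $f$ both $\beta$-Hölder. The minimax rate for the area is

$$n^{-\beta/(2\beta+1)}+n^{-4(\beta-1)/(4\beta+d+1)}.$$

Curvature integrals fall into two families. For $j\le d-2$, the integral of the $j$-th elementary symmetric function of the curvatures has $j+2$ regimes. It can be estimated at a polynomial rate even for $\beta=2$. Every smooth curvature integral outside the span of the elementary ones has the rate $n^{-\beta/(2\beta+1)}+n^{-4(\beta-2)/(4\beta+d+1)}$, which does not tend to zero for $\beta=2$. We also obtain the minimax exponent of $\mathsf I$ when $q$ is $\beta$-Hölder and bounded below.

Several of our tools are classical. Taylor expansion around a pilot estimator, and the elbow caused by the quadratic term, go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Multilinear terms were truncated across resolutions by Kerkyacharian and Picard (1996) and Robins et al. (2008). Priors with matching moments were used by Lepski et al. (1999). The additional difficulty here is that the domain of integration moves with the unknown function, so each order of the expansion costs a further derivative.

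Section 2 describes the model and the estimator. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2 Definitions, notations and assumptions

Fix $d\ge2$, $\beta\ge2$, $M>1$ and a level $t$. Level sets are taken inside $O=B(0,3)$. We write $\|\cdot\|_\beta$ for the Hölder norm on $O$; for integer $\beta$ this is the usual $C^\beta$ norm. We observe $n$ independent copies of $(X,Y)$.

- Assumptions on $(X,Y)$:

  **A0** $|Y|\le M$, and $r\le t-1/M$ on $O\setminus B(0,1)$;

  **A1** $\|r\|_\beta\le M$, $\|f\|_\beta\le M$, and $f\ge1/M$ on $O$;

  **A2** $|r-t|+\|\nabla r\|\ge1/M$ on $O$;

  **A3** $q(x)=\operatorname{Var}(Y|X=x)$ satisfies $\|q\|_\beta\le M$ and $q\ge1/M$ on $O$.

In the *density model* only $X$ is observed, $t>0$, and $r$ stands for $f$. The bound on $Y$ and the lower bound on $f$ are then dropped from A0 and A1.

Let $\kappa=(\kappa_1,\dots,\kappa_{d-1})$ be the principal curvatures of $\Sigma=\{r=t\}$, counted positively where $\mathcal L(t)$ is convex. Let $\sigma_0=1,\sigma_1,\dots,\sigma_{d-1}$ be their elementary symmetric functions, and $\sigma_d=0$. We consider

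$$\mathsf A_\varphi=\int_\Sigma\varphi\,d\mathcal H,\qquad \mathsf C_F=\int_\Sigma F(\kappa)\,d\mathcal H,\qquad \mathsf I_\Phi=\int_\Sigma\Phi(x,f,q,\nabla r)\,d\mathcal H .$$

The functions $\varphi$, $F$ and $\Phi$ are known and $C^\infty$, the last one on $\mathbb R^d\times(0,\infty)^2\times(\mathbb R^d\setminus\{0\})$. The function $F$ is symmetric, hence a smooth function of $\sigma_1,\dots,\sigma_{d-1}$ (Glaeser, 1963). Up to normalization, the $\mathsf C_{\sigma_j}$ are the Minkowski functionals other than the volume, and $F=\sigma_1^2$ gives the Willmore energy. For any of these functionals $T$, put

$$R_n(T)=\inf_{\hat T}\sup\mathbb E|\hat T-T|,$$

where the supremum is over the distributions satisfying the stated assumptions.

To define the estimator, we write $T$ as a functional of a function $g$ that kernel sums estimate linearly.

- For $\mathsf A_\varphi$ and $\mathsf C_F$, take $\xi=Y-t$ and $g=w=(r-t)f$. In the density model, take $\xi=1$ and $g=w=f-t$.
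- For $\mathsf I_\Phi$, take $\xi=(Y-t,\,1,\,(Y-t)^2)$ and $g=(w,f,v)=f\,\mathbb E[\xi|X=\cdot\,]$. On $\Sigma$ one has $q=v/f$ and $\nabla r=\nabla w/f$.

In each case $T=T(g)$ is an integral over $\{w=0\}$. It is defined for every *admissible* $g$. This means that $g$ is $C^2$ on $B(0,2)$, that $w<0$ outside $B(0,1)$, and that on $\{w=0\}$ we have $\nabla w\ne0$ and, in the vector case, $f,v>0$. For smooth admissible $g$ and smooth $\phi_i$, set

$$D^kT(g)[\phi_1,\dots,\phi_k]=\partial_{z_1}\cdots\partial_{z_k}T\Big(g+\sum_i z_i\phi_i\Big)\Big|_{z=0}.$$

- Assumptions on the kernel and bandwidths:

  **B1** $K$ is $C^\infty$, is supported in $B(0,1)$, has integral $1$, and has vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$;

  **B2** The bandwidths range over $\mathcal D=\{h_0,h_0/2,h_0/4,\dots,\ell\}$, where $h_0=(\log n/n)^{1/(2\beta+d)}$, $\ell\asymp n^{-\eta}$ and $\frac1{2\beta+d}<\eta<\frac\beta{2\beta+d}$.

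Fix an integer $L$ and form $L$ disjoint blocks of $\lfloor n/L\rfloor$ observations, numbered $0,\dots,L-1$. Let $g_h^{(i)}(x)$ be the average over block $i$ of $\xi K_h(x-X)$, where $K_h=h^{-d}K(\cdot/h)$; in the density model, subtract $t$. The pilot is $\tilde g=g^{(0)}_{h_0}$. For $i\ge1$, the increments are

$$u^{(i)}_{h_0}=g^{(i)}_{h_0}-\tilde g,\qquad u^{(i)}_h=g^{(i)}_h-g^{(i)}_{2h}\quad(h<h_0).$$

For $\mathbf h=(h_1,\dots,h_k)$ and nonempty $J\subset\{1,\dots,k\}$, define the noise-to-signal ratios

$$V_J(\mathbf h)=\Big(\min_{i\in J}h_i\Big)^{(d-1)/2}\prod_{i\in J}\big(nh_i^{2\beta+d}\big)^{-1/2},\qquad V=\max_JV_J .$$

The estimator is

$$\hat T_n=T(\tilde g)+\sum_{k=1}^{L-1}\frac1{k!}\sum_{\mathbf h\in\mathcal D^k:\;V(\mathbf h)\le1}D^kT(\tilde g)\big[u^{(1)}_{h_1},\dots,u^{(k)}_{h_k}\big].\tag{2}$$

It is set to $0$ if $\tilde g$ is not admissible, and it is clipped to $[-\log n,\log n]$. Finally, put

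$$\nu_k=2\beta+d-\frac{d-1}k,\qquad b_k=n^{-1/\nu_k}.$$

## 3 Theoretical results

The upper bounds below hold for every $M$. They are attained by (2) when $\eta$ is close enough to $\beta/(2\beta+d)$ and $L$ is large enough. The lower bounds require $M\ge M_0$, where $M_0$ depends on $\beta$, $d$, $t$ and the integrand.

### 3.1 Area and curvature integrals

**Theorem 1.** *Under A0 to A2, in the regression model or the density model, let $\varphi$ be not identically zero on $B(0,1)$ and let $M\ge M_0$. Then*

$$R_n(\mathsf A_\varphi)\asymp n^{-\frac\beta{2\beta+1}}+n^{-\frac{4(\beta-1)}{4\beta+d+1}}.$$

This answers the question of Qiao (2021) for a known smooth integrand and all $\beta\ge2$. The next theorem covers every $F$ except the multiples of $\sigma_{d-1}$, whose integral does not change under smooth deformations of $\Sigma$.

**Theorem 2.** *Under A0 to A2, in the regression model or the density model, let $M\ge M_0$.*

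1. *If $F=c_0\sigma_0+\dots+c_j\sigma_j+c_{d-1}\sigma_{d-1}$ with $0\le j\le d-2$ and $c_j\ne0$, then*
$$R_n(\mathsf C_F)\asymp n^{-\rho},\qquad\rho=\min_{1\le k\le j+2}\ \frac{2+k(\beta-2)}{2\beta+d-(d-1)/k}.$$
2. *If $F$ is not a linear combination of $\sigma_0,\dots,\sigma_{d-1}$, then*
$$R_n(\mathsf C_F)\asymp n^{-\frac\beta{2\beta+1}}+n^{-\frac{4(\beta-2)}{4\beta+d+1}}.$$

**Corollary 3.** *Under A0 to A2 with $\beta=2$ and $M\ge M_0$, in either model, $R_n(\mathsf C_F)\to0$ if and only if $F$ is a linear combination of $\sigma_0,\dots,\sigma_{d-1}$.*

### 3.2 The limit constant of the kernel estimator

**Theorem 4.** *Under A0 to A3, in the regression model, put*

$$\rho_{\mathsf I}=(\beta-1)\min\Big\{\frac1{2\beta+1},\ \frac4{4\beta+d+1},\ \frac\beta{2\beta+d}\Big\}.$$

*Then $R_n(\mathsf I_\Phi)\le n^{-\rho_{\mathsf I}+o(1)}$ for every $\Phi$. For the integral in (1) and $M\ge M_0$,*

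$$R_n(\mathsf I)=n^{-\rho_{\mathsf I}+o(1)}.$$

*If moreover the third term does not attain the minimum, which is always so when $d\le5$ or $\beta\ge4$, then $R_n(\mathsf I)\asymp n^{-\rho_{\mathsf I}}$.*

### 3.3 Discussion of the results

- The rate $n^{-\beta/(2\beta+1)}$ is attainable for the area exactly when $d\le4\beta-5-4/\beta$. The plug-in bound required $d\le\beta-1$.
- For $\beta=2$, the rate for the length of a planar contour is $n^{-4/11}$. In dimension three it is $n^{-1/3}$ for the area and $n^{-6/19}$ for the total mean curvature, while the Willmore energy has no uniformly consistent estimator. The rate for $\mathsf I$ is $n^{-1/5}$ if $d\le5$, and $n^{-2/(d+4)+o(1)}$ otherwise.
- All $j+2$ regimes of Theorem 2(1) occur. The $k$-th exponent is at most the next one if and only if $(\beta-2)\{k(k+1)(2\beta+d)-(2k+1)(d-1)\}\ge2(d-1)$. This condition reads $\beta\ge\beta_k$, with $\beta_1>\beta_2>\dots>2$.
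- Hadwiger (1957) characterized the Minkowski functionals of convex bodies by additivity, invariance and continuity. Corollary 3 singles them out among curvature integrals by a statistical property.

Some questions remain. In the third regime of Theorem 4 we determine only the exponent. The estimator depends on $\beta$, and we do not treat adaptation, an unknown level, the range $\beta<2$, or a design density rougher than $r$.

## 4 Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or on the distribution.

### 4.1 Proof of the upper bounds

**Sketch of the proof.** We replace $g$ by $g_\ell=K_\ell*g$, write $g_\ell-\tilde g$ as a sum of dyadic increments, and expand $T$ to a high order. Lemmas 5 and 6 count the derivatives in each multilinear term. Lemma 7 controls the smoothing error and the remainder. By Lemma 8, each term can be estimated with relative error $V(\mathbf h)$, so it is worth keeping when $V(\mathbf h)\le1$. Proposition 9 adds up the errors. It shows that the main contribution comes from terms whose bandwidths are all close to some $b_k$.

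A *monomial of degree $k$* is an expression

$$P=\Psi\cdot\prod_l\partial^{\gamma_l}g\cdot\prod_{i=1}^k\partial^{\alpha_i}\phi_i ,$$

where each factor stands for one scalar component. The coefficient $\Psi$ is a function of $x$ and of the derivatives of $g$ of order at most $o$, smooth where $\nabla w\neq0$ (and $f,v>0$ in the vector case). The order $o$ is given in the table below. Write $\langle\Lambda\rangle=\int_{\{w=0\}}\Lambda\,\|\nabla w\|^{-1}d\mathcal H$.

Lemma 5 provides a representation $DT(g)[\phi_1]=\langle\sum P\rangle$ by finitely many monomials of degree one. For $o\le s\le\beta$, we say that it has *type $(s,a)$* if each of its monomials satisfies

$$|\alpha_1|+\sum_l(|\gamma_l|-s)_+\le a .$$

Let $e_k$ be the maximum of $\beta-a+(k-1)(\beta-s)$ over the types in the table, where $s_0=\min(\beta,4)$, and let $\rho_k=e_k/\nu_k$.

| Case | $o$ | Types | $e_k$ |
|---|---|---|---|
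| (i) Theorem 1 (with $j=0$) and Theorem 2(1) | 1 | $(2,0)$, $(1,j+1)$ | $\max\{2+k(\beta-2),\,k(\beta-1)-j\}$ |
| (ii) Theorem 2(2), $\beta>2$ | 2 | $(2,2)$, $(s_0,4-s_0)$ | $e_1=\min(\beta,2\beta-4)$; $e_k=k(\beta-2)$ for $k\ge2$ |
| (iii) Theorem 4 | 1 | $(1,1)$ | $k(\beta-1)$ |

In each case $e_k$ is nondecreasing, $0<e_k\le k\beta<k\nu_k/2$, and some type has $s<\beta$. Moreover, for every $m$,

$$e_m\text{ is attained by a type with }s<\beta,\quad\text{or}\quad e_1=\dots=e_{m+1}.\tag{3}$$

The second alternative is needed only in case (i) with $\beta=2$, $m\le j+1$, and in case (ii) with $\beta\le4$, $m=1$.

**Proof of the upper bounds.** Let $0<\rho\le\inf_k\rho_k$ satisfy $\rho<\beta e_1/(2\beta+d)$. Choose $\eta$ in B2 with $\eta e_1>\rho$, and then $L$ as in Lemma 7. The functional $T$ is bounded on the model, so clipping does not increase the error, and the complement of the event $\Omega$ of Lemma 7 contributes $O(\log n/n)$ to the risk. On $\Omega$, condition on block $0$. Since $D^kT$ is symmetric, each tuple $\mathbf h$ may be put in increasing order. Lemmas 7 and 8 bound the conditional risk by

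$$C\ell^{e_1}+C\sum_{k<L}\ \sum_{P,J}\ \sum_{h_1\le\dots\le h_k}m_P(\mathbf h)\min\{1,V_J(\mathbf h)\},$$

where $m_P$ is defined in (10). By Proposition 9, the risk is therefore at most $Cn^{-\rho}$.

It remains to identify $\rho$. As $\nu_k=2\beta+1+(d-1)(1-1/k)$, for $k\ge2$ we have $\nu_{k+1}/\nu_k\le k^2/(k^2-1)\le1+1/k$. Also $e_{k+1}/e_k\ge1+1/k$ for $k\ge j+2$ in case (i), and for $k\ge2$ in the other cases. So the infimum of $\rho_k$ is attained for $k\le j+2$ in case (i), and for $k\le2$ otherwise.

In cases (i) and (ii) this infimum is the announced exponent; in case (ii) use $(2\beta-4)/\nu_1>\rho_2$. In both cases $2e_2\le\beta e_1$, so $\rho_2=2e_2/(4\beta+d+1)<\beta e_1/(2\beta+d)$, and we may take $\rho=\inf_k\rho_k$. In case (iii) we may take any $\rho<\rho_{\mathsf I}$, and $\rho=\rho_{\mathsf I}$ when the third term does not attain the minimum.

For $\beta=2$, the upper bound in Theorem 2(2) holds because $T$ is bounded. A multiple of $\sigma_{d-1}$ has zero first variation by (5), so the bound of case (i) applies to it, as Corollary 3 requires. $\square$

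We shall use the following transport formula. If $w$ and $\Lambda$ depend smoothly on a parameter $z$, then

$$\frac d{dz}\langle\Lambda\rangle=\Big\langle\partial_z\Lambda-\operatorname{div}\Big(\Lambda\,\partial_zw\,\frac{\nabla w}{\|\nabla w\|^2}\Big)\Big\rangle .\tag{4}$$

To obtain it, write $\langle\Lambda\rangle=\int\Lambda\,\delta_0(w)\,dx$ by the coarea formula, use $\delta_0'(w)=\nabla[\delta_0(w)]\cdot\nabla w/\|\nabla w\|^2$, and integrate by parts.

**Lemma 5.** *In each case, $DT$ has a representation that is of all the types listed in the table.*

*Proof.* The perturbation $w+z\phi_1$ moves $\Sigma$ along the outer normal $\mathbf n$ with speed $\zeta=\phi_1/\|\nabla w\|$. The shape operator $S$ then has derivative $-\nabla_\Sigma^2\zeta-\zeta S^2$, and the area element has logarithmic derivative $\sigma_1\zeta$. Let $\dot F$ be the derivative of $F$ with respect to $S$. Integration by parts gives $D\mathsf C_F[\phi_1]=\langle\phi_1E\rangle$, with

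$$E=\sigma_1F-\operatorname{tr}(\dot FS^2)-\operatorname{div}_\Sigma\operatorname{div}_\Sigma\dot F,\qquad\text{and}\quad E=(l+1)\sigma_{l+1}\ \text{ if }F=\sigma_l\tag{5}$$

(Reilly, 1973). For $\mathsf A_\varphi$, the same holds with $E=\varphi\sigma_1+\nabla\varphi\cdot\mathbf n$.

Each $\sigma_l$ is a polynomial of degree $l$ in $\nabla^2w$, with coefficients smooth in $\nabla w$. In case (i), every monomial thus has $\alpha_1=0$ and at most $j+1$ factors $\partial^\gamma w$, all with $|\gamma|=2$. This gives both types.

In case (ii), $E$ is obtained by applying at most two tangential derivatives to smooth functions of $(\nabla w,\nabla^2w)$. Besides $\Psi$ and $\phi_1$, a monomial contains one fourth derivative or at most two third derivatives. For $2\le s\le4$ we have $2(3-s)_+\le4-s$, which gives both types.

In case (iii), $T=\langle\Lambda\rangle$ with $\Lambda$ a smooth function of $(x,g,\nabla g)$. By (4), the monomials have the form $\Psi\phi_1$, $\Psi\,\partial\phi_1$ or $\Psi\phi_1\,\partial^2g$. $\square$

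**Lemma 6.** *For every $k$, $D^kT(g)[\phi_1,\dots,\phi_k]=\langle\sum P\rangle$ for a finite family of monomials of degree $k$. For each of them, each listed type $(s,a)$, and all $0<\mu\le h_1,\dots,h_k\le1$,*

$$\prod_l\mu^{-(|\gamma_l|-s)_+}\prod_{i=1}^kh_i^{\beta-|\alpha_i|}\ \le\ h_1^\beta\mu^{-a}\prod_{i=2}^k\max\Big\{h_i^{\beta-s},\frac{h_i^\beta}\mu\Big\}.\tag{6}$$

*Proof.* Call the left side the size of the monomial. For $k=1$, (6) follows from the definition of a type. To pass from $k-1$ to $k$, apply (4) along $g+z\phi_k$. New monomials arise in three ways.

- The derivative $\partial_z$ acts on $\Psi$. This creates a factor $\partial^\alpha\phi_k$ with $|\alpha|\le o\le s$, and multiplies the size by at most $h_k^{\beta-s}$.
- The derivative $\partial_z$ turns $\partial^\gamma g$ into $\partial^\gamma\phi_k$. This multiplies the size by $h_k^{\beta-|\gamma|}\mu^{(|\gamma|-s)_+}\le h_k^{\beta-s}$.
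- The divergence term creates a factor $\phi_k$ and applies one space derivative. If that derivative acts on $\Psi$, it creates at most one factor $\partial^\gamma g$, with $|\gamma|\le s+1$. Otherwise it raises the order of one factor by one. In either case the size is multiplied by at most $h_k^\beta/\mu$. $\square$

Put $g_h=K_h*g$, $u_{h_0}=g_{h_0}-\tilde g$, and $u_h=g_h-g_{2h}$ for $h<h_0$. Given block $0$, $u_h$ is the mean of $u_h^{(i)}$, and $\tilde g+\sum_{h\in\mathcal D}u_h=g_\ell$. Let $d_{\mathbf h}=D^kT(\tilde g)[u_{h_1},\dots,u_{h_k}]$, and let $\hat d_{\mathbf h}$ be the same form evaluated at $u^{(1)}_{h_1},\dots,u^{(k)}_{h_k}$.

**Lemma 7.** *If $L$ is large enough, there is an event $\Omega$, determined by block $0$ and of probability at least $1-C/n$, on which the following holds. The pilot is admissible, and its zero set satisfies $\mathcal H(\tilde\Sigma\cap B(x,u))\le Cu^{d-1}$ for all $x$ and $u$. On $B(0,2)$, for $|\gamma|\le L+4$ and $h\le h_0$,*

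$$|\partial^\gamma\tilde g|\le Ch_0^{-(|\gamma|-\beta)_+},\qquad|\partial^\gamma u_h|\le Ch^{\beta-|\gamma|}.\tag{7}$$

*Furthermore,*

$$\Big|T(g)-T(\tilde g)-\sum_{k=1}^{L-1}\frac1{k!}\sum_{\mathbf h\in\mathcal D^k}d_{\mathbf h}\Big|\le C\ell^{e_1}.\tag{8}$$

*Proof.* We have $\|g\|_\beta\le C$. Subtracting a Taylor polynomial of $g$ and using B1 gives

$$|\partial^\gamma g_h|\le Ch^{-(|\gamma|-\beta)_+},\quad|\partial^\gamma(g_h-g_{2h})|\le Ch^{\beta-|\gamma|},\quad\|g_h-g\|_{C^1}\le Ch^{\beta-1}.\tag{9}$$

The variable $\partial^\gamma\tilde g(x)$ is an average of terms bounded by $Ch_0^{-d-|\gamma|}$, with variance at most $Ch_0^{-d-2|\gamma|}$. Its Lipschitz constant in $x$ is polynomial in $n$. Bernstein's inequality on a grid of polynomial size shows that, with probability at least $1-C/n$,

$$\sup_{B(0,2)}|\partial^\gamma(\tilde g-g_{h_0})|\le C\Big(\frac{\log n}{nh_0^{d+2|\gamma|}}\Big)^{1/2}=Ch_0^{\beta-|\gamma|}\quad\text{for all }|\gamma|\le L+4.$$

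This event is $\Omega$, and (7) follows.

By A0 to A2, $|w|+\|\nabla w\|\ge c$, and $w\le-c$ outside $B(0,1)$. On $\Omega$, every convex combination of $\tilde g$ and the $g_h$, $h\le h_0$, is bounded in $C^2$ and within $o(1)$ of $g$ in $C^1$. It is therefore admissible, and the coefficients $\Psi/\|\nabla w\|$ are uniformly bounded on its zero set. The implicit function theorem gives the stated area bound for this zero set.

Apply Lemma 6 with $k=1$ and $\mu=h_1=h$ along the segment from $g_{2h}$ to $g_h$. Since $s\le\beta$, (9) yields $|T(g_h)-T(g_{2h})|\le Ch^{e_1}$. The functional $T$ is continuous in $C^2$, and $g_h\to g$ in $C^2$. Summing over $h=\ell/2,\ell/4,\dots$ gives $|T(g)-T(g_\ell)|\le C\ell^{e_1}$.

Taylor's formula between $\tilde g$ and $g_\ell$ produces the sum in (8), with remainder

$$\frac1{L!}\sum_{\mathbf h\in\mathcal D^L}D^LT(g^*)[u_{h_1},\dots,u_{h_L}]$$

for some $g^*$ on the segment. Here $|\partial^\gamma g^*|\le C\ell^{-(|\gamma|-\beta)_+}$. Lemma 6, with $\mu=\ell$ and a type having $s<\beta$, bounds the remainder by

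$$C(\log n)^L\,\ell^{-a}\max\{h_0^{\beta-s},h_0^\beta/\ell\}^{L-1}.$$

By B2 the maximum is at most $n^{-c}$, with $c$ independent of $L$. This proves (8) for large $L$. $\square$

For a monomial $P$ of $D^kT$, define

$$m_P(\mathbf h)=\prod_lh_0^{-(|\gamma_l|-\beta)_+}\prod_{i=1}^kh_i^{\beta-|\alpha_i|}.\tag{10}$$

**Lemma 8.** *On $\Omega$ and conditionally on block $0$, for $k<L$ and $\mathbf h\in\mathcal D^k$,*

$$\mathbb E\big|\hat d_{\mathbf h}\mathbb 1_{V(\mathbf h)\le1}-d_{\mathbf h}\big|\le C\sum_{P,J}m_P(\mathbf h)\min\{1,V_J(\mathbf h)\}.$$

*Proof.* By (7), $|d_{\mathbf h}|\le C\sum_Pm_P$, which settles the case $V>1$.

Otherwise fix $P$, and put $Z_i=\partial^{\alpha_i}(u^{(i)}_{h_i}-u_{h_i})$. These fields are centered and independent. Each is an average of independent kernel terms of radius at most $2h_i$. Bounding separately the mean of a product and the product of the means gives

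$$|\mathbb EZ_i(x)Z_i(y)|\le\frac{C\,h_i^{2\beta-2|\alpha_i|}}{nh_i^{2\beta+d}}\big(\mathbb 1_{\|x-y\|\le4h_i}+h_i^d\big).\tag{11}$$

The contribution of $P$ to $\hat d_{\mathbf h}-d_{\mathbf h}$ is a sum, over nonempty $J$, of integrals on $\tilde\Sigma$. In the integral indexed by $J$, the $i$-th factor is $Z_i$ if $i\in J$ and $\partial^{\alpha_i}u_{h_i}$ otherwise. Its second moment is an integral on $\tilde\Sigma\times\tilde\Sigma$ containing the product of the covariances (11) over $i\in J$.

Keep the last bracket of (11) for an index of $J$ with the smallest bandwidth $h$, and bound it by $2$ for the others. By the area bound, its integral over $\tilde\Sigma\times\tilde\Sigma$ is at most $Ch^{d-1}$. The second moment is therefore at most $Cm_P^2V_J^2$. $\square$

**Proposition 9.** *Let $\rho\le\inf_p\rho_p$ and $\rho<\eta e_1$. For every $k$, every monomial $P$ of $D^kT$ and every $J$,*

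$$\sum_{\mathbf h\in\mathcal D^k:\ h_1\le\dots\le h_k}m_P(\mathbf h)\min\{1,V_J(\mathbf h)\}\le Cn^{-\rho}.$$

*Proof.* Put $Q=(h_k/h_1)\max\{V_J,1/V_J\}$. For every $\epsilon>0$, the sum of $Q^{-\epsilon}$ over these tuples is bounded. Indeed, halving all bandwidths multiplies $V_J$ by a fixed number larger than $1$, and at most $(i+1)^k$ patterns of ratios have $h_k/h_1=2^i$. It suffices to prove that, for some $\epsilon>0$,

$$m_P\min\{1,V_J\}\,Q^\epsilon\le Cn^{-\rho}\quad\text{whenever }\ell\le h_1\le\dots\le h_k\le h_0 .\tag{12}$$

In the coordinates $\log h_i$ this region is a simplex, on which $\log m_P$ and $\log V_J$ are affine. The logarithm of the left side of (12) is affine on each side of the hyperplane $V_J=1$. Its maximum is therefore attained on an edge of the simplex. On an edge, either $h_1=\ell$, or

$$h_1=\dots=h_m=h,\qquad h_{m+1}=\dots=h_k=h_0\tag{13}$$

for some $1\le m\le k$ and $h\in[\ell,h_0]$.

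Lemma 6 with $\mu=h_1$ gives, for each listed type,

$$m_P\le h_1^{\beta-a}\prod_{i\ge2}\max\{h_i^{\beta-s},h_i^\beta/h_1\}.\tag{14}$$

Every factor of the product is at most $1$. Also $Q\le n^C$. So on any edge where $m_P\min\{1,V_J\}\le Cn^{-\rho-c}$, (12) holds for small $\epsilon$.

*Edges with $h_1=\ell$.* By (14), $m_P\le\ell^{e_1}\le Cn^{-\rho-c}$.

*The edge (13) with $m=k$.* Put $p=|J|$ and $\vartheta=2e_p/(p\nu_p)\in(0,1)$. Then $V_J=(b_p/h)^{p\nu_p/2}$, and

$$m_P\le h^{e_k}\le h^{e_p}=n^{-\rho_p}V_J^{-\vartheta}.$$

Thus (12) holds when $\epsilon\le\min(\vartheta,1-\vartheta)$.

*Edges (13) with $m<k$.* Put $p=\max\{1,|J\cap\{1,\dots,m\}|\}\le m$. Since $nh_0^{2\beta+d}\ge1$ and $h\le h_0$, we have $V_J\le(b_p/h)^{p\nu_p/2}$. As in the previous case,

$$h^{e_m}\min\{1,V_J\}\le n^{-\rho_p}.$$

Now use (3). If $e_m$ is attained by a type with $s<\beta$, the factor $i=k$ in (14) gives $m_P\le h^{e_m}n^{-c}$. Otherwise $m_P\le h^{e_m}$ and $e_p=e_{m+1}$. As $\nu_p<\nu_{m+1}$, we then have $\rho_p>\rho_{m+1}\ge\rho$. In both cases $m_P\min\{1,V_J\}\le n^{-\rho-c}$. $\square$

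### 4.2 Proof of the lower bounds

**Sketch of the proof.** We place independent bumps of width $b_k$ along a piece of $\Sigma$. Two laws for their heights that share $k-1$ moments cannot be distinguished (Lemma 10). The resulting lower bound is the size of the $k$-th derivative of $T$ along a bump, summed over the bumps.

All the bounds use one construction. Fix $k\ge1$ and a small constant $\varepsilon>0$, and put $h=b_k$ and $\delta=\varepsilon h^\beta$. Take coordinates $x=(x',x_d)$ centered at a point of the unit ball; for Theorem 1, choose a point where $\varphi\ne0$. Let $\psi_0$ be a polynomial on $\mathbb R^{d-1}$ with $\psi_0(0)=0$ and $\nabla\psi_0(0)=0$, and put $y=x_d-\psi_0(x')$.

Complete a small piece of the graph of $\psi_0$ into the boundary of a small smooth domain. A defining function of this domain can be chosen as a smooth $W:\mathbb R^d\to[-1,1]$ with $0$ as a regular value, equal to $y$ near the origin and to $-1$ outside a small ball.

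Choose $N\asymp h^{1-d}$ disjoint balls $B(z_i,h)$ in $\{\|x'\|\le\varepsilon\}$. Let $\phi$ be smooth, nonzero and supported in the unit ball of $\mathbb R^{d-1}$, with $0\le\phi\le1$. Let $\chi$ be smooth and supported in $(-1,1)$, with $\int\chi=0$. For $\theta\in[0,1]^N$, put

$$W_\theta(x)=G(W(x))-\delta\sum_{i=1}^N\theta_i\,\phi\Big(\frac{x'-z_i}h\Big)\chi\Big(\frac yh\Big),$$

where $G$ is the identity, except at the end of the proof of Theorem 4.

In the regression model, $X$ is uniform on $O$ and $Y=t\pm1$, with $r=t+W_\theta/2$. Hence $q=1-W_\theta^2/4$. In the density model, $f=t(1+W_\theta)$ on $O$. The mass of $O$ does not depend on $\theta$ and is less than $1$ if the ball is small; the remaining mass is placed outside $O$ in a fixed way.

The functions $W_\theta$ are bounded in $\|\cdot\|_\beta$ and converge to $W$ in $C^1$. So the assumptions hold for $M\ge M_0$. The bumps have disjoint supports, so the functional equals

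$$T_\theta=T_0+\sum_i\tau_i(\theta_i),\qquad\tau_i(0)=0.$$

Finally, since $h\le n^{-1/(2\beta+d)}$ and $d\ge2$,

$$h^{e+(d-1)/2}=o\big(n^{-e/(2\beta+1)}\big)\qquad\text{for }e\in\{\beta-1,\beta\}.\tag{15}$$

**Proof for Theorems 1 and 2(1).** Let $k\le j+2$ attain the minimum defining $\rho$, with $j=0$ for Theorem 1. Take $\chi=1$ near $0$. As $\delta=o(h)$, near the origin $\Sigma$ is the graph of

$$\psi_\theta=\psi_0+\delta\sum_i\theta_i\,\phi\big((\cdot-z_i)/h\big).$$

Take $\psi_0=\kappa_0\|x'\|^2/2$, and take $\phi$ radial and nonincreasing. By (5),

$$\tau_i'(\theta_i)=-\delta h^{d-1}\int E(z_i+hu)\,\phi(u)\,du,\tag{16}$$

where $E$ is a smooth function of $(x',\psi_\theta,\nabla\psi_\theta,\nabla^2\psi_\theta)$. At the argument $(0,0,0,\kappa_0\mathrm{Id}+S)$ it equals $\sum_{m=0}^{j+1}p_m\sigma_m(S)$. For Theorem 2(1),

$$p_m=\sum_{l=(m-1)_+}^{j}(l+1)c_l\binom{d-1-m}{l+1-m}\kappa_0^{\,l+1-m}.$$

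For Theorem 1, $p_0=(d-1)\kappa_0\varphi(0)-\partial_d\varphi(0)$ and $p_1=\varphi(0)$. Fix $\kappa_0$ so large that all these numbers are nonzero.

Differentiate (16) $k-1$ times. The derivative of $\nabla^2\psi_\theta$ in $\theta_i$ is $\delta h^{-2}\nabla^2\phi$, and those of $\psi_\theta$ and $\nabla\psi_\theta$ are $O(\delta h^{-1})$. Since $\delta h^{-2}\le\varepsilon$, uniformly in $i$ and $\theta_i$,

$$\tau_i^{(k)}=-\delta h^{d-1}(\delta h^{-2})^{k-1}\Big[(k-1)!\,p_{k-1}\int\phi\,\sigma_{k-1}(\nabla^2\phi)+O(\varepsilon+h)\Big].$$

The integral is nonzero. This is clear for $k=1$. For $1\le m\le d-1$, writing $\phi$ as a function of the radius $\varrho$,

$$\sigma_m(\nabla^2\phi)=\frac1m\binom{d-2}{m-1}\varrho^{2-d}\big(\varrho^{d-1-m}(\phi')^m\big)'.$$

So $\int\phi\,\sigma_m(\nabla^2\phi)$ is a nonzero multiple of $\int_0^1\varrho^{d-1-m}(\phi')^{m+1}d\varrho$, whose integrand has constant sign.

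For small $\varepsilon$, Lemma 10 thus applies with $\Delta_n\asymp h^{2+k(\beta-2)}=n^{-\rho}$ and, by (16), $\Delta_n'=Ch^\beta$. Its last condition follows from (15), because $\rho\le\beta/(2\beta+1)$. $\square$

**Proof for Theorem 2(2) and Corollary 3.** A symmetric function that is affine in each variable is a linear combination of the $\sigma_l$. Hence $\partial_1^2F(\kappa^*)\ne0$ at some point $\kappa^*$. Keep $\chi=1$ near $0$, and take

$$\psi_0=\tfrac12\sum_l\kappa_l^*x_l^2+\omega x_1^4 .$$

The graph of a function $\psi$ contributes $\int\mathcal F(\nabla\psi,\nabla^2\psi)\,dx'$ to $\mathsf C_F$. Here $\mathcal F$ is smooth, and $\mathcal F(0,S)$ is $F$ evaluated at the eigenvalues of $S$.

Let $\mathcal E$ be the Euler–Lagrange expression of this integral at $\psi_0$. The value $\mathcal E(0)$ is affine in $\omega$ with slope $24\,\partial_1^2F(\kappa^*)$, so we can fix $\omega$ with $\mathcal E(0)\ne0$. Next put

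$$\mathcal Q(\phi)=\int\partial_S^2\mathcal F(0,\operatorname{diag}\kappa^*)[\nabla^2\phi,\nabla^2\phi].$$

For a fixed bump $\phi_0$ and $\phi(u)=\phi_0(Ru_1,u_2,\dots,u_{d-1})$, we have $\mathcal Q(\phi)=R^3\,\partial_1^2F(\kappa^*)\int(\partial_1^2\phi_0)^2+O(R^2)$. Fix $R$ large, so that $\mathcal Q(\phi)\ne0$. Then

$$\tau_i'(0)=\delta h^{d-1}\Big[\mathcal E(0)\int\phi+O(\varepsilon)\Big],\qquad\tau_i''(\theta_i)=\delta^2h^{d-5}\big[\mathcal Q(\phi)+O(\varepsilon+h)\big].$$

If $\frac{4(\beta-2)}{4\beta+d+1}\le\frac\beta{2\beta+1}$, apply Lemma 10 with $k=2$, $\Delta_n\asymp h^{2\beta-4}$ and $\Delta_n'=C(h^\beta+h^{2\beta-4})$. Its last condition again follows from (15).

Otherwise $\beta>4$, so $\delta h^{-4}\to0$ and $\tau_i'(\theta_i)=(1+o(1))\tau_i'(0)$. Lemma 10 then applies with $k=1$ and $\Delta_n\asymp\Delta_n'\asymp h^\beta$.

For $\beta=2$ the lower bound is a positive constant, which completes the proof of Corollary 3. $\square$

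**Proof for Theorem 4.** Take $\psi_0=0$. On $\Sigma$ we have $q=1$, and $f$ is constant. Up to a constant factor, which we omit, the part of $\Sigma$ near the origin contributes $\int dx'/\partial_dW_\theta$ to $\mathsf I$, the derivative being evaluated on $\Sigma$.

First take $\chi(u)=u$ near $0$. The surface stays at $y=0$, and

$$\tau_i(\theta_i)=h^{d-1}\int\Big(\frac1{1-\theta_i\delta h^{-1}\phi}-1\Big).$$

Let $k\in\{1,2\}$ minimize $k/\nu_k$. By (15), Lemma 10 applies with $\Delta_n\asymp h^{k(\beta-1)}$ and $\Delta_n'=Ch^{\beta-1}$. This gives the first two terms of $\rho_{\mathsf I}$ up to a constant factor.

Now let $k$ be arbitrary and take $\chi=1$ near $0$. Let $\Gamma$ be smooth and compactly supported, with $\Gamma'(u)=e^u$ on $[0,1]$, and define $G$ by

$$G^{-1}(u)=u+\delta^\beta\,\Gamma(u/\delta).$$

On $[-1,1]$, both $G^{-1}$ and $G$ have bounded $\beta$-Hölder norm and converge to the identity in $C^1$. The assumptions therefore still hold for large $n$, with $M_0$ independent of $k$. Above the $i$-th ball, $\Sigma$ is given by $y=G^{-1}(\theta_i\delta\phi)$, and there

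$$1/\partial_dW_\theta=(G^{-1})'(\theta_i\delta\phi)=1+\delta^{\beta-1}e^{\theta_i\phi}.$$

Hence $\tau_i(\theta_i)=h^{d-1}\delta^{\beta-1}\int(e^{\theta_i\phi}-1)$. Lemma 10 applies with $\Delta_n\asymp\Delta_n'\asymp h^{\beta(\beta-1)}$, and gives $R_n(\mathsf I)\ge c(k)\,n^{-\beta(\beta-1)/\nu_k}$ for large $n$. Since $\nu_k\to2\beta+d$, the third term follows. $\square$

**Lemma 10.** *In the construction above, let $\varepsilon$ be small enough. Suppose that on $[0,1]$ all the $\tau_i^{(k)}$ have the same sign, and that*

$$|\tau_i^{(k)}|\ge h^{d-1}\Delta_n,\qquad|\tau_i|\le h^{d-1}\Delta_n',\qquad h^{(d-1)/2}\Delta_n'=o(\Delta_n).$$

*Then $R_n(T)\ge c\,\Delta_n$.*

*Proof.* For $\iota\in\{0,1\}$, let $\pi_\iota$ put mass $1/2$ at $0$, and additional mass $2^{-k}\binom kl$ at $l/k$ for each $l\in\{0,\dots,k\}$ with $l\equiv\iota\pmod 2$. These are probability measures, and their difference is a multiple of a $k$-th finite difference. So they have the same moments up to order $k-1$, and

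$$\int\tau_i\,d(\pi_0-\pi_1)=(-2k)^{-k}\,\tau_i^{(k)}(\theta_i^*)\quad\text{for some }\theta_i^*\in[0,1].$$

Under the priors $\pi_0^{\otimes N}$ and $\pi_1^{\otimes N}$, the means of $T_\theta$ thus differ by some $\Delta\ge c\Delta_n$. Under each prior, the standard deviation of $T_\theta$ is at most $Ch^{(d-1)/2}\Delta_n'=o(\Delta)$.

We next bound the Kullback–Leibler divergence between the two laws of the sample. Define the cells $\{x:\ x'\in B(z_i,h),\ |y|<h\}$. Their probabilities are at most $Ch^d$ and do not depend on $\theta$. Condition on which cell, if any, contains each observation. The cells are then independent under both priors.

In the $i$-th cell, the likelihood ratio of one observation with respect to $\theta=0$ is $1+\theta_iU$, where $|U|\le C\delta$ and $U$ is centered under $\theta=0$. If the cell contains $n_i$ observations, the mixed likelihood ratios are

$$\Lambda_\iota=\int\prod_{l=1}^{n_i}(1+\theta_iU_l)\,d\pi_\iota(\theta_i)\ge\tfrac12 .$$

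Expand the product. The products of distinct $U_l$ are orthogonal, and those of degree less than $k$ cancel in $\Lambda_1-\Lambda_0$. The conditional divergence in this cell is therefore at most

$$\mathbb E_{\theta=0}\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le2\sum_{m\ge k}\binom{n_i}m(C\delta)^{2m}.$$

Now $\mathbb E\binom{n_i}m\le(Cnh^d)^m/m!$ and $n\delta^2h^d\le1$. The total divergence is thus at most

$$CN(n\delta^2h^d)^k\le C\varepsilon^{2k}(nh^{\nu_k})^k=C\varepsilon^{2k}.$$

For small $\varepsilon$, Pinsker's inequality bounds the total variation distance by $1/2$. Given any $\hat T$, the test that selects the prior whose mean is nearer to $\hat T$ then errs with probability at least $1/4$ under one of the priors. Under that prior, Chebyshev's inequality gives $\mathbb P(|\hat T-T_\theta|\ge\Delta/4)\ge1/4-o(1)$. $\square$
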